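\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{pf}{\par\smallskip\noindent{\bf Proof: }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\prop}[1]{\par\medskip\noindent{\it #1.}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dN}{d_{\mathcal N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\NR}{\mathrm{NR}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\up}[1]{\lceil #1\rceil_W}

\title{Exact Representability of Excisive Hierarchical Clustering Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carlsson, M\'emoli, Ribeiro, and Segarra state that an admissible hierarchical
clustering method for asymmetric networks is excisive and linear scale preserving
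exactly when it is generated by a uniformly bounded collection of representers. We
show that this statement fails, as does its later version for stable methods, and we
replace both by an exact characterization. For every closed set of weights and every
Lipschitz constant, it describes the methods that can be generated with those weights
and are stable with that constant. Each method has a least closed set of weights, its
spectrum, and every closed set containing $1$ is a spectrum. A spectrum of measure
zero determines the optimal Lipschitz constant. We also answer the question of those
authors on nonlinear changes of scale. Preserving a single change of scale that is
neither a power law nor log-periodic forces a method to be generated by unweighted
digraphs, and both exceptions are necessary.
\end{abstract}

\section{Introduction}\label{sec_intro}

The axiomatic theory of clustering seeks to describe all methods that have a
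prescribed list of properties. For finite metric spaces, a short list singles out
single linkage \cite{CM10}. For asymmetric networks, the axioms of value and
transformation leave an infinite family of \emph{admissible} methods \cite{CMRS18}.
Large families also arise from hierarchical versions of Kleinberg's axioms
\cite{KDGT26}. When there is no uniqueness, one looks for a construction that produces
exactly the methods of interest.

Such a construction was found for flat clustering of metric spaces in \cite{CM13}:
excisive functorial methods are those obtained by fitting model spaces, or
\emph{representers}, into the data. Versions for digraphs and graphs appear in
\cite{MP20,Agdur24}. The main theorem of Carlsson, M\'emoli, Ribeiro, and Segarra
\cite[Theorem 2]{CMRS16} carries this to hierarchical clustering of networks. It
states that an admissible method is excisive and linear scale preserving if and only
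if it is generated by representers whose weights are bounded above. The subsequent
version \cite[Theorem 5.1]{CMS21} adds stability to the list of properties, and
derives stability from a positive lower bound on the weights. In both papers the
representers of a given method are taken to be all of its rescaled clusters, whose
weights obey neither bound. We show that no other choice repairs this: there is an
admissible, excisive, linear scale preserving, $1$-Lipschitz method for which the
weights of \emph{every} representation are dense in $(0,\infty)$.

We therefore determine which weights a method needs. After fixing notation
(Section~\ref{sec_prelim}), we define in Section~\ref{sec_spectrum} the
\emph{spectrum} of a method in terms of its inputs and outputs alone.
Section~\ref{sec_rep} contains the main result, Theorem~\ref{thm_main}. It gives an
equivalence for every closed set $W$ of weights and every Lipschitz constant $L$, with
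admissibility expressed as a condition on the representers. What the argument of
\cite{CMRS16} establishes is essentially the unconstrained case $W=(0,\infty)$,
$L=\infty$. In Section~\ref{sec_real} we give the counterexample and show that all
closed sets containing $1$ are spectra. In Section~\ref{sec_stab} we turn the
stability bound of \cite[Theorem 3]{CMRS16} into an equality for all spectra of measure
zero, and in particular for all finitely generated methods. Lastly,
Section~\ref{sec_nonlinear} answers the question raised in the conclusion of
\cite{CMRS16} of which representers yield methods that preserve nonlinear changes of
scale.

\section{Preliminaries}\label{sec_prelim}

A network $N=(X,A)$ consists of a finite nonempty set $X$ and a function
$A:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. Its off-diagonal
values are its \emph{entries}. Operations and inequalities such as $\alpha N$, $N+t$,
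$\psi(N)$, and $N\le N'$ are understood entry by entry, with the diagonal remaining
zero. A map $\phi$ from $(X,A_X)$ to $(Y,A_Y)$ is \emph{reducing} if
$A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$.

A hierarchical clustering method $\cH$ assigns to each $N$ an ultrametric $u_N$ on $X$,
and we write $\cH(N)=(X,u_N)$. The partition $\Pi_\delta(N)$ at resolution $\delta$
consists of the classes of the relation $u_N(x,x')\le\delta$. A network $C$ with at
least two nodes is \emph{cohesive} for $\cH$ if $u_C\le1$.

\subsection{Admissible methods}

A method is \emph{admissible} if it satisfies the following two axioms \cite{CMRS18}.

\prop{(A1) Value} On a two-node network with entries $\alpha$ and $\beta$, the two
nodes are at output distance $\max(\alpha,\beta)$.

\prop{(A2) Transformation} A reducing map from $N$ to $N'$ is also reducing from
$\cH(N)$ to $\cH(N')$.

\medskip
Consider the digraph $\{A\le\delta\}$ of pairs with dissimilarity at most $\delta$. The
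nonreciprocal ultrametric $u^\NR_N(x,x')$ is the least $\delta$ for which $x$ and $x'$
lie in the same strongly connected component. The reciprocal ultrametric
$u^\R_N(x,x')$ is the least $\delta$ for which they are joined by a path whose arcs are
present in both directions.

\begin{theorem}[{\cite[Theorem 4]{CMRS18}}]\label{thm_extremal}
Every admissible method satisfies $u^\NR_N\le u_N\le u^\R_N$ for all $N$.
\end{theorem}

In particular, the nonzero values of $u_N$ lie between the smallest and the largest
entry of $N$.

\subsection{Excisiveness, linear scale preservation, and stability}

The next two properties are those of \cite{CMRS16}.

\prop{(P1) Excisiveness} For every $N$, every $\delta>0$, and every block $B$ of
$\Pi_\delta(N)$, the subnetwork $N|_B$ satisfies $u_{N|_B}=u_N|_{B\times B}$.

\prop{(P2) Linear scale preservation} For every $N$ and every $\alpha>0$ we have
$u_{\alpha N}=\alpha u_N$.

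\medskip
Axiom (A2) applied to the identity map shows that $N\le N'$ implies $u_N\le u_{N'}$. If
(P2) also holds, then $c^{-1}N\le N'\le cN$ implies $c^{-1}u_N\le u_{N'}\le cu_N$.
Thus, under (A2) and (P2), \emph{the output is a nondecreasing and continuous function
of the entries}.

A correspondence is a set $R\subseteq X\times Y$ that projects onto both factors, and
the network distance is
\[
\dN(N_X,N_Y):=\tfrac12\min_R\ \max_{(x,y),(x',y')\in R}|A_X(x,x')-A_Y(y,y')| .
\]
For $1\le L<\infty$, a method is \emph{$L$-stable} if
$\dN(\cH(N),\cH(N'))\le L\,\dN(N,N')$ for all $N,N'$. It is \emph{stable} if this holds
for some finite $L$. By convention, every method is $\infty$-stable and $1/\infty=0$.

\section{The spectrum}\label{sec_spectrum}

Call an open interval $I\subseteq(0,\infty)$ \emph{inert} for $\cH$ if
$\Pi_1(N)=\Pi_1(N')$ whenever $N$ and $N'$ differ in a single entry and both values of
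that entry belong to $I$. The \emph{spectrum} of $\cH$ is
\[
\sigma(\cH):=(0,\infty)\setminus\bigcup\{I: I\text{ is inert for }\cH\}.
\]
It is closed. Here and below, closed sets of weights are closed relative to
$(0,\infty)$. Under (P2), the spectrum records the ratios of dissimilarity to resolution
at which the method can react to a change in the data. Axiom (A1) gives
$1\in\sigma(\cH)$. Reciprocal and nonreciprocal clustering have spectrum $\{1\}$.

For a closed set $W$ and $a>0$, let $\up{a}$ be the least element of $W\cap[a,\infty)$,
or $\infty$ if there is none. Rounding up to a set that contains the spectrum does not
break a cluster, as we show next.

\begin{lemma}\label{lem_round}
Let $\cH$ satisfy (A2) and (P2), and let $W\supseteq\sigma(\cH)$ be closed. If $C$ is
cohesive and $C'$ is a network with $C\le C'\le\up{C}$, then $C'$ is cohesive.
\end{lemma}
\begin{pf}
Pass from $C$ to $C'$ one entry at a time. Suppose that an entry grows from $a$ to $a'$,
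where $a<a'\le\up{a}$. The interval $[a,a')$ misses $W$, so each of its points lies in
an inert interval. As a function of this entry, $\Pi_1$ is thus locally constant on
$[a,a')$, hence constant. The inequality $u\le1$ therefore holds on $[a,a')$, and by
continuity it holds at $a'$.
\end{pf}

\section{Representability}\label{sec_rep}

We recall the construction of \cite{CMRS16}. A \emph{representer}
$\omega=(Z,A_\omega)$ is a finite set with at least two nodes, together with values
$A_\omega(z,z')\in(0,\infty]$ for $z\ne z'$. The value $\infty$ stands for a pair left
undefined in \cite{CMRS16}, and the finite values are the \emph{weights} of $\omega$. A
\emph{$\delta$-fit} of $\omega$ in $N=(X,A)$ is a map $\phi:Z\to X$ such that
\[
A(\phi(z),\phi(z'))\le\delta\,A_\omega(z,z')\qquad\text{for all }z\ne z'.
\]
Let $\Omega$ be a nonempty collection of representers, and let $\sep(\Omega)$ be the
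infimum of its weights. Define $\lambda^\Omega_N(x,x')$ as the infimum of those
$\delta>0$ for which $x$ and $x'$ lie in the image of a $\delta$-fit of a member of
$\Omega$, and set
\[
u^\Omega_N(x,x'):=\min_{x=x_0,\dots,x_l=x'}\ \max_i\ \lambda_N^\Omega(x_i,x_{i+1}).
\]
This function is symmetric, vanishes on the diagonal, and satisfies the strong triangle
inequality. If it is positive off the diagonal for every $N$, it defines a method
$\cH^\Omega$, which is \emph{represented} by $\Omega$. Representability in the sense of
\cite{CMRS16} further requires that the weights be bounded above and that the pairs of
finite weight make each representer weakly connected.

Say that $x$ and $x'$ are \emph{$\delta$-linked} if they are joined by a chain in which
each two consecutive nodes lie in the image of some $\delta$-fit. Since $X$ is finite
and a $\delta$-fit is a $\delta'$-fit for $\delta'>\delta$,
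\begin{equation}\label{eq_link}
u_N^\Omega(x,x')\le\delta\iff x\text{ and }x'\text{ are $\delta'$-linked for every }
\delta'>\delta .
\end{equation}

We introduce two conditions on $\Omega$. Let $\omega_\R$ be the two-node representer
with both weights equal to $1$.

\prop{(R1) Normalization} The collection contains $\omega_\R$, and in each of its
members the pairs of weight at most $1$ form a strongly connected digraph on all the
nodes.

\prop{(R2) $L$-regularity} For every $\omega\in\Omega$ and $\theta\in(0,1)$ there is
$\omega'\in\Omega$ on the same nodes with $A_{\omega'}\ge(1-\theta)A_\omega+\theta/L$.

\medskip
If $\sep(\Omega)\ge1/L$, then (R2) holds with $\omega'=\omega$. In particular, (R2) is
vacuous for $L=\infty$. Unlike a lower bound on $\sep(\Omega)$, it allows arbitrarily
small weights, provided that they can be traded against large ones.

The verification of (A2), (P1), and (P2) in the next proposition follows \cite{CMRS16}.
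We include it because no bound on the weights is assumed.

\begin{proposition}\label{prop_basic}
If $\Omega$ defines a method, then $\cH^\Omega$ satisfies (A2), (P1), and (P2), and
$\sigma(\cH^\Omega)$ lies in the closure of the set of weights of $\Omega$. Every
normalized collection defines an admissible method.
\end{proposition}
\begin{pf}
A $\delta$-fit followed by a reducing map is a $\delta$-fit, which gives (A2). The
$\delta$-fits in $N$ are the $\alpha\delta$-fits in $\alpha N$, which gives (P2).

For (P1), let $x,x'$ lie in a block $B$ of $\Pi_\delta(N)$. Take
$\delta'>u^\Omega_N(x,x')$ smaller than every value of $u_N^\Omega$ that exceeds
$\delta$. Two nodes in the image of a $\delta'$-fit are at output distance at most
$\delta'$, hence at most $\delta$. So the fits that $\delta'$-link $x$ to $x'$ take
their values in $B$, and $u^\Omega_{N|_B}(x,x')\le\delta'$. Letting $\delta'$ decrease
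gives $u^\Omega_{N|_B}(x,x')\le u^\Omega_N(x,x')$. The reverse inequality is (A2) for
the inclusion of $B$.

Let $I$ be an open interval containing no weight, and let $N,N'$ differ in one entry
with values $a,a'\in I$. For $\delta'$ close to $1$, both $a/\delta'$ and $a'/\delta'$
lie in $I$. Hence $a\le\delta'w$ if and only if $a'\le\delta'w$, for every weight $w$.
The two networks then have the same $\delta'$-fits, and \eqref{eq_link} shows that $I$
is inert.

Finally, let $\Omega$ be normalized. The image of a $\delta$-fit is strongly connected
in $\{A\le\delta\}$, so $u^\Omega_N\ge u_N^\NR$, which is positive off the diagonal. The
fits of $\omega_\R$ give $u_N^\Omega\le u^\R_N$. On two nodes these bounds coincide and
yield (A1).
\end{pf}

\subsection{An exact generative model}\label{sec_main}

We can now state the main result. Using the clusters of a method as its representers is
the idea of \cite{CM13,CMRS16}, and our use of correspondences follows
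\cite{CM10,CMRS16}. The new ingredients are the rounding of clusters to the spectrum
and the identification of (R2) with stability.

\begin{theorem}\label{thm_main}
Let $W\subseteq(0,\infty)$ be a closed set containing $1$, and let $1\le L\le\infty$.
For any hierarchical clustering method $\cH$, the following are equivalent.
\begin{itemize}
\item[(a)] $\cH$ is admissible, excisive, linear scale preserving, and $L$-stable, and
$\sigma(\cH)\subseteq W$.
\item[(b)] $\cH$ is represented by a normalized, $L$-regular collection with weights in
$W$.
\end{itemize}
For such a method, $\sigma(\cH)$ is the least closed set that contains the weights of
some collection, normalized or not, representing $\cH$.
\end{theorem}
\begin{pf}
We first assume (b). By Proposition~\ref{prop_basic}, only $L$-stability for finite $L$
remains to be shown. Let $\phi$ be a $\delta$-fit of $\omega\in\Omega$ in $N$ and let
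$t>0$. Put $\theta=Lt/(\delta+Lt)$ and take $\omega'$ from (R2). Then
$(\delta+Lt)A_{\omega'}\ge\delta A_\omega+t$, so $\phi$ is a $(\delta+Lt)$-fit of
$\omega'$ in $N+t$. Consequently,
\begin{equation}\label{eq_shift}
u_{N+t}\le u_N+Lt .
\end{equation}
Let $R$ be an optimal correspondence between $N_X$ and $N_Y$, let $t>2\dN(N_X,N_Y)$, and
let $(x,y),(x',y')\in R$. If $x\ne x'$, choose $f:X\to Y$ with graph contained in $R$
such that $f(x)=y$ and $f(x')=y'$. This map is reducing from $N_X+t$ to $N_Y$, so (A2)
and \eqref{eq_shift} give
\[
u_{N_Y}(y,y')\le u_{N_X}(x,x')+Lt .
\]
If $x=x'$, both dissimilarities between $y$ and $y'$ are at most $t\le Lt$, and the same
inequality follows from Theorem~\ref{thm_extremal}. Exchanging the two networks and
letting $t$ decrease proves $L$-stability.

Now assume (a), and define
\begin{equation}\label{eq_canonical}
\Omega:=\{\up{C}: C\text{ is a cohesive network on }\{1,\dots,n\},\ n\ge2\}.
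\end{equation}
The choice of labels is immaterial by (A2). The weights of $\Omega$ lie in $W$. Since
$1\in W$, axiom (A1) gives $\omega_\R\in\Omega$, and entries that are at most $1$ remain
so after rounding. A cohesive $C$ has $u_C^\NR\le1$ by Theorem~\ref{thm_extremal}. Hence
$\Omega$ is normalized.

To see that $u_N^\Omega\le u_N$, take $x\neq x'$, put $\delta=u_N(x,x')$, and let $B$ be
their block in $\Pi_\delta(N)$. By (P1) and (P2), the network $C=\delta^{-1}N|_B$ is
cohesive. The inclusion of $B$ is a $\delta$-fit of $\up{C}$ in $N$, so
$u_N^\Omega(x,x')\le\delta$.

For the opposite inequality, let $\phi$ be a $\delta$-fit of $\up{C}\in\Omega$ in
$N=(X,A)$. Define a network $C'$ on the nodes of $C$ by
\[
A_{C'}(z,z'):=\max\big(A_C(z,z'),\ \delta^{-1}A(\phi(z),\phi(z'))\big).
\]
Then $C\le C'\le\up{C}$, so $C'$ is cohesive by Lemma~\ref{lem_round}. The map $\phi$ is
reducing from $\delta C'$ to $N$. By (A2) and (P2), $u_N\le\delta$ on the image of
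$\phi$. Thus $u_N\le\lambda_N^\Omega$, and the strong triangle inequality gives
$u_N\le u^\Omega_N$. We conclude that $\Omega$ represents $\cH$.

It remains to verify (R2) for finite $L$. Let $C$ be cohesive and $t>0$. Since
$\dN(C,C+t)\le t/2$, the two outputs are at distance at most $Lt/2$. The largest
dissimilarities of two networks differ by at most twice their distance, so
$u_{C+t}\le1+Lt$. Divide by $1+Lt$ and write $\theta=Lt/(1+Lt)$ to obtain
\begin{equation}\label{eq_star}
C\text{ cohesive}\ \Longrightarrow\ (1-\theta)C+\theta/L\text{ cohesive, for all }
\theta\in(0,1).
\end{equation}
Fix $\omega=\up{C}\in\Omega$ and $\theta\in(0,1)$. If $\omega$ has infinite values, then
$W$ is bounded, and we replace those values by a number $K$ that exceeds
$\sup W/(1-\theta)$ and all entries of $C$. Let $C'$ be the resulting network, with
$C'=\omega$ if there are no infinite values. It is cohesive by Lemma~\ref{lem_round}, so
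$\omega':=\up{(1-\theta)C'+\theta/L}$ belongs to $\Omega$ by \eqref{eq_star}. Where
$A_\omega$ is finite, $A_{\omega'}\ge(1-\theta)A_\omega+\theta/L$. Where $A_\omega$ is
infinite, so is $A_{\omega'}$, by the choice of $K$. This proves (b).

For the last assertion, the choice $W=\sigma(\cH)$ gives a representation with weights
in the spectrum. By Proposition~\ref{prop_basic}, every closed set containing the
weights of a representation contains the spectrum.
\end{pf}

Normalized representers are weakly connected. Theorem~\ref{thm_main} and
Proposition~\ref{prop_basic} therefore give the exact scope of the earlier notions of
representability.

\begin{corollary}\label{cor_scope}
An admissible method $\cH$ is representable in the sense of \cite{CMRS16} if and only if
it satisfies (P1), (P2), and $\sup\sigma(\cH)<\infty$. It is represented by a collection
with $\sep(\Omega)>0$ if and only if it satisfies (P1), (P2), and $\inf\sigma(\cH)>0$.
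If both conditions hold, one collection meets both bounds.
\end{corollary}

\subsection{Realization of spectra}\label{sec_real}

Neither bound in Corollary~\ref{cor_scope} follows from the other properties, even in
the presence of stability and for representers with three nodes.

\begin{proposition}\label{prop_counter}
There is an admissible, excisive, linear scale preserving, $1$-stable method whose
spectrum is $(0,\infty)$.
\end{proposition}
\begin{pf}
For $0<s<1$, let $\tau_s$ be the representer on $\ZZ_3$ with forward and backward weights
\[
A(0,1)=s,\quad A(1,2)=A(2,0)=1,\qquad A(1,0)=A(2,1)=2-s,\quad A(0,2)=\frac1{1-s}.
\]
The collection $\Omega=\{\omega_\R\}\cup\{\tau_s:0<s<1\}$ is normalized. For
$\theta\in(0,1)$ put $s'=(1-\theta)s+\theta\in(s,1)$. Then
\[
(1-\theta)(2-s)+\theta=2-s',\qquad
\frac{1-\theta}{1-s}+\theta\le\frac1{1-s}\le\frac1{1-s'} .
\]
So $\Omega$ is $1$-regular, and $\cH^\Omega$ has the four listed properties by
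Theorem~\ref{thm_main}.

Viewed as a network, $\tau_s$ is cohesive because the identity is a $1$-fit. Obtain $N$
from it by increasing either the entry at $(0,1)$, keeping it below $1$, or the entry at
$(0,2)$. We show that $N$ is not cohesive. Since the increase can be arbitrarily small,
this places $s$ and $1/(1-s)$ in the spectrum for all $s\in(0,1)$. As $1$ also lies in
the spectrum, the proposition follows.

The backward entries of $N$ are at least $b:=\min(2-s,1/(1-s))>1$. For $1<\delta<b$, the
entries of $N$ that are at most $\delta$ form a directed triangle. Hence a nonconstant
$\delta$-fit is a rotation of $\ZZ_3$, fitting some $\tau_t$. If $N$ were cohesive,
\eqref{eq_link} would give such $\delta_k$-fits of $\tau_{t_k}$ with
$\delta_k\downarrow1$. Passing to a subsequence, the rotation is fixed and
$t_k\to t\in[0,1]$.

If the rotation is nontrivial, the pair $(0,1)$ is sent to an entry equal to $1$, so
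$t=1$. The pair $(1,0)$ is sent to a backward entry, so $b\le2-t=1$, which is false. If
the rotation is the identity, the pair $(1,0)$ gives $2-s\le2-t$, that is, $t\le s$. The
increased entry then gives $t>s$, again a contradiction.
\end{pf}

The weights of any collection representing this method are dense in $(0,\infty)$. It is
thus a counterexample to \cite[Theorem 2]{CMRS16}. It is also a counterexample to
\cite[Theorem 5.1]{CMS21}, where representable methods are given the finite Lipschitz
constant $1/\sep(\Omega)$.

The next theorem shows that distinct sets $W$ in Theorem~\ref{thm_main} give distinct
classes of methods when $L=\infty$. It also shows that the statement of \cite{CMRS16}
does not hold even up to a constant factor. The proof uses digraphs with no nontrivial
maps between them, a standard device in the study of graph homomorphisms \cite{HN04}.

\begin{theorem}\label{thm_real}
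Every closed set $S\subseteq(0,\infty)$ containing $1$ is the spectrum of an admissible,
excisive, linear scale preserving method. For $S=[1,\infty)$, this method can be chosen
$1$-stable and such that no collection $\Omega'$ with weights bounded above and no
$c\geq1$ satisfy
\begin{equation}\label{eq_approx}
c^{-1}u_N\le u_N^{\Omega'}\le c\,u_N\qquad\text{for all }N .
\end{equation}
\end{theorem}
\begin{pf}
For a prime $p\ge13$, let $\Gamma_p$ be the digraph on $\ZZ_p$ with arcs $(i,i+d)$ for
$d\in D:=\{1,-2,-4\}$.

\begin{claim}\label{claim_rigid}
Let $p,q\ge13$ be primes. If a nonconstant map $\phi:\ZZ_q\to\ZZ_p$ sends each arc of
$\Gamma_q$ to an arc of $\Gamma_p$ or to a single node, then $q=p$ and $\phi$ is a
translation.
\end{claim}
\begin{pf}
A sum of two or three elements of $D$ lies in $[-12,3]$, so it vanishes modulo $p$ only
if it is $1+1-2$. Thus $\Gamma_p$ has no directed $2$-cycle, and its directed triangles
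have steps $1,1,-2$ in some order. Each triple $(i,i+1,i+2)$ is a directed triangle of
$\Gamma_q$, so its image is a single node or a directed triangle. Consecutive triples
share two nodes. If one of them collapsed, all would, and $\phi$ would be constant.

Hence each $d_i:=\phi(i+1)-\phi(i)$ equals $1$ or $-2$, and no two consecutive $d_i$
equal $-2$. It follows that $\phi(i)-\phi(i+4)$ is $-4$, $-1$, or $2$, according to
whether zero, one, or two of $d_i,\dots,d_{i+3}$ equal $-2$. Since $(i+4,i)$ is an arc,
this difference lies in $D\cup\{0\}$ modulo $p$, which leaves only $-4$. So $d_i=1$ for
all $i$. Summing over $i$ shows that $p$ divides $q$.
\end{pf}

Choose a finite or countable dense subset $\{s_p\}$ of $S\setminus\{1\}$, indexed by
distinct primes $p\ge13$. Let $e_p$ be the arc $(0,1)$ if $s_p<1$, and the non-arc
$(1,0)$ if $s_p>1$. Let $\gamma_p$ be the representer on $\ZZ_p$ with value $s_p$ at
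$e_p$, value $1$ at all other arcs of $\Gamma_p$, and value $\infty$ elsewhere. Together
with $\omega_\R$, the $\gamma_p$ form a normalized collection with weights in $S$. By
Proposition~\ref{prop_basic}, its method $\cH$ is admissible, satisfies (P1) and (P2),
and has $\sigma(\cH)\subseteq S$.

Fix $p$, write $s=s_p$, and take $K>\max(1,s)$. Let $s\le a\le1$ if $s<1$, and
$s\le a\le K$ if $s>1$. Let $N(a)$ be the network obtained from $\gamma_p$ by putting
$a$ at $e_p$ and replacing $\infty$ by $K$. The identity is a $1$-fit of $\gamma_p$ in
$N(s)$, so $N(s)$ is cohesive.

Suppose that $\delta<\min(a/s,K)$. Every non-arc of $\Gamma_p$ then has entry greater
than $\delta$ in $N(a)$. So $\omega_\R$ has only constant $\delta$-fits, and by
Claim~\ref{claim_rigid} any nonconstant $\delta$-fit is a translation fitting
$\gamma_p$. But every translate of $e_p$ has entry at least $a>\delta s$, so there is no
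such fit. Therefore
\begin{equation}\label{eq_lower}
u_{N(a)}(x,x')\ge\min(a/s,K)\qquad\text{for }x\ne x' .
\end{equation}
In particular $N(a)$ is not cohesive for $a>s$, whence $s\in\sigma(\cH)$. The spectrum
is closed and contains $1$, so it equals $S$.

For $S=[1,\infty)$ the collection is $1$-regular, so $\cH$ is $1$-stable. Suppose that
\eqref{eq_approx} holds and that the weights of $\Omega'$ are at most $M$. Choose $p$
with $s=s_p>2cM$, and choose $K>c^2s$. The networks $N(s)$ and $N(K)$ differ in one
entry, which exceeds $2cM$ in both. They therefore admit the same $\delta$-fits from
$\Omega'$ for all $\delta\le2c$. Since $u^{\Omega'}_{N(s)}\le c$, \eqref{eq_link} gives
$u^{\Omega'}_{N(K)}\le c$. Hence $u_{N(K)}\le c^2<K/s$, contradicting \eqref{eq_lower}.
\end{pf}

\section{Stability}\label{sec_stab}

Let $L(\cH)\in[1,\infty]$ be the least $L$ for which $\cH$ is $L$-stable. The proof of
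\cite[Theorem 3]{CMRS16} bounds this constant by $1/\sep(\Omega)$, and by
Theorem~\ref{thm_main} the best such bound is $1/\inf\sigma(\cH)$, where $1/0=\infty$.
For the method of Proposition~\ref{prop_counter}, the bound is infinite although
$L(\cH)=1$. A gap of this kind requires a spectrum of positive measure.

\begin{theorem}\label{thm_stab}
Let $\cH$ be admissible, excisive, and linear scale preserving. Then
$L(\cH)\le1/\inf\sigma(\cH)$, with equality whenever $\sigma(\cH)\cap(0,1)$ has Lebesgue
measure zero. In particular, equality holds if $\cH$ is represented by a finite
collection.
\end{theorem}
\begin{pf}
Write $\sigma=\sigma(\cH)$. A normalized representation with weights in $\sigma$ is
$(1/\inf\sigma)$-regular, so the inequality follows from Theorem~\ref{thm_main}. Suppose
now that $\sigma\cap(0,1)$ is null and that $\cH$ is $L$-stable with $1\le L<\infty$. It
suffices to show that $(0,1/L)$ is inert.

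Fix nodes $x\neq x'$ of a network and all of its entries but one. Let $r(a)>0$ be the
output distance between $x$ and $x'$ when the remaining entry equals $a$, and let
$h(a)=a/r(a)$. By Theorem~\ref{thm_main}, inequality \eqref{eq_shift} holds for $\cH$.
Hence $r$ is nondecreasing and $L$-Lipschitz.

We first observe that $r$ is constant near every $a$ with $h(a)\notin\sigma$. Indeed, let
$I$ be an inert interval containing $h(a)$. For $a'$ close to $a$ and
$\delta\in\{r(a),r(a')\}$, both $a/\delta$ and $a'/\delta$ lie in $I$. By (P2),
$r(a)\le\delta$ is then equivalent to $r(a')\le\delta$. The two choices of $\delta$ give
$r(a')=r(a)$.

Next let $h(a_0)<1/L$, and choose a compact interval $J$ around $a_0$ on which $h<1/L$.
For $a<b$ in $J$,
\[
h(b)-h(a)=\frac{b\,r(a)-a\,r(b)}{r(a)r(b)}
\ge(b-a)\,\frac{r(a)-La}{r(a)r(b)}\ge\kappa\,(b-a)
\]
for a constant $\kappa>0$. So $h|_J$ has a Lipschitz inverse, and $J\cap h^{-1}(\sigma)$
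is null. Thus $r'=0$ almost everywhere on $J$. Being Lipschitz, $r$ is constant on $J$.

The set $\{a\in(0,1/L):r(a)\le1\}$ is closed in $(0,1/L)$. It is also open. At a point
with $r(a)<1$ this follows from continuity, and at a point with $r(a)=1$ we have
$h(a)=a<1/L$, so $r$ is constant nearby. The set is therefore empty or all of $(0,1/L)$.
As the network, the entry, and the nodes were arbitrary, $(0,1/L)$ is inert.
\end{pf}

Applied to $S=\{2^{-k}:k\ge0\}$, Theorems~\ref{thm_real} and~\ref{thm_stab} give an
admissible method that is representable in the sense of \cite{CMRS16} and is not stable.
Hence \cite[Theorem 5.1]{CMS21} cannot be repaired by simply discarding the lower bound
on the weights. By Theorem~\ref{thm_main}, the condition that takes its place is (R2).

\section{Nonlinear scale preservation}\label{sec_nonlinear}

A \emph{change of scale} is an increasing homeomorphism $\psi$ of $[0,\infty)$. A method
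\emph{preserves} $\psi$ if $u_{\psi(N)}=\psi\circ u_N$ for all $N$. The changes of scale
preserved by a method form a group. For $\delta>0$ define
$\psi_\delta(w):=\psi(\delta w)/\psi(\delta)$, with $\psi_\delta(\infty)=\infty$. These
maps translate preservation of $\psi$ into a condition on representers.

\begin{proposition}\label{prop_psi}
An admissible, excisive, linear scale preserving method preserves $\psi$ if and only if
it is represented by a normalized collection $\Omega$ with $\psi_\delta(\Omega)=\Omega$
for all $\delta>0$.
\end{proposition}
\begin{pf}
A map is a $\delta$-fit of $\omega$ in $N$ exactly when it is a $\psi(\delta)$-fit of
$\psi_\delta(\omega)$ in $\psi(N)$. This proves sufficiency. Conversely, if $\psi$ is
preserved, then by (P2) a network $C$ is cohesive exactly when $\psi_\delta(C)$ is. So
the collection \eqref{eq_canonical} with $W=(0,\infty)$ has the required invariance.
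\end{pf}

This condition is very restrictive. Call $\psi$ a \emph{power law} if $\psi(z)=cz^p$
with $c,p>0$, and \emph{log-periodic} if there is $q>1$ with $\psi(qz)=q\psi(z)$ for all
$z$. Functions such as $\log(1+z)$, $e^z-1$, and $z+z^2$ are of neither kind.

It is a known principle that invariance under \emph{all} changes of scale corresponds to
an unweighted description \cite{Janowitz78,MM09}. For unweighted representers see also
\cite{Segarra16,MP20}. We show that a single change of scale suffices. We use the
following theorem of Narens and Alper, which is also a case of Solodov's theorem
\cite{FF03}.

\begin{theorem}[\cite{Narens81,Alper87}]\label{thm_alper}
A transitive group of increasing homeomorphisms of $\RR$ in which only the identity fixes
two points is conjugate, by an increasing homeomorphism, to a group of affine maps.
\end{theorem}

The division into three cases in the next proof is modeled on the classifications of
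ordered permutation groups in \cite{McCleary72} and of circle groups in \cite{GM06}.

\begin{lemma}\label{lem_group}
Let $G$ be a group of increasing homeomorphisms of $\RR$ containing all translations
$T_b:t\mapsto t+b$. Let $m(x,y)$, defined for $x<y$, be continuous and nondecreasing in
each variable, with $m(gx,gy)=g\,m(x,y)$ for all $g\in G$. If $x<m(x,y)<y$ for some
pair, then either all elements of $G$ are affine, or they all commute with some $T_\tau$
with $\tau>0$.
\end{lemma}
\begin{pf}
Let $G_0$ be the normal subgroup of $G$ generated by the translations. A map commuting
with all translations is a translation. The centralizer of $G_0$ in $G$ is therefore
$\{T_b:b\in F\}$ for a closed subgroup $F$ of $\RR$. This centralizer is normal, so each
$g\in G$ satisfies $gT_bg^{-1}=T_{\kappa(b)}$ for an increasing automorphism $\kappa$ of
$F$. If $F=\RR$, then $\kappa$ is linear and $g(b)=g(0)+\kappa(b)$ is affine. If
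$F=\tau\ZZ$ with $\tau>0$, then $\kappa$ is the identity and $g$ commutes with $T_\tau$.

Suppose that $F=\{0\}$. The orbit of $b>0$ under the stabilizer of $0$ in $G_0$ is
\[
O(b)=\{g(t+b)-g(t):g\in G_0,\ t\in\RR\}.
\]
Each $g\in G_0$ is a product of conjugates of translations $T_{b_i}$. Replacing every
$b_i$ by $\theta b_i$, for $0\le\theta\le1$, joins $b$ to $g(t+b)-g(t)$ by a path in
$O(b)$. So $O(b)$ is an interval, and it is not a single point since $b\notin F$. An
orbit of a group of homeomorphisms that has an interior point is open. These open orbits
partition $(0,\infty)$, so there is only one. Thus $G$ is transitive on pairs $x<y$, and
$x<m(x,y)<y$ holds for all such pairs.

The function $m(x,\cdot)$ is strictly increasing. Otherwise it would be constant near
some $y>x$. By transitivity on pairs it would then be constant near every $y>x$, hence on
$(x,\infty)$, contradicting $x<m(x,y)<y$ as $y\downarrow x$. In the same way,
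$m(\cdot,y)$ is strictly increasing.

Let $g\in G$ fix two points. Its fixed set is closed and contains $m(x,y)$ whenever it
contains $x<y$, so it is an interval. Suppose that this interval has a largest element
$y$, and take a fixed point $x<y$. For $z$ slightly larger than $y$ we have
$m(x,z)\in(x,y)$. Hence $m(x,gz)=g\,m(x,z)=m(x,z)$, which forces $gz=z$, a contradiction.
Likewise there is no smallest element, so $g$ is the identity.

By Theorem~\ref{thm_alper}, $fGf^{-1}$ is affine for some increasing homeomorphism $f$.
For $b\ne0$, the affine map $fT_bf^{-1}$ has no fixed point and is thus a translation.
So $f(t+b)-f(t)$ does not depend on $t$. Being continuous, $f$ is affine, and so are the
elements of $G$.
\end{pf}

\begin{theorem}\label{thm_nonlinear}
Let $\cH$ be admissible, excisive, and linear scale preserving, and let $\psi$ be a
change of scale that is neither a power law nor log-periodic. The following are
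equivalent.
\begin{itemize}
\item[(a)] $\cH$ preserves $\psi$.
\item[(b)] $\sigma(\cH)=\{1\}$.
\item[(c)] $\cH$ is represented by a normalized collection all of whose weights equal
$1$.
\item[(d)] $\cH$ preserves every change of scale.
\end{itemize}
If $\cH$ is stable, the equivalence holds for every $\psi$ that is not log-periodic, such
as $\psi(z)=z^2$.
\end{theorem}
\begin{pf}
Theorem~\ref{thm_main} gives (b)$\Rightarrow$(c). Since $\psi_\delta(1)=1$ for every
change of scale, Proposition~\ref{prop_psi} gives (c)$\Rightarrow$(d). Clearly (d)
implies (a). Assume then that (a) holds and that $\sigma(\cH)\ne\{1\}$.

Given a finite set $X$, a set $E$ of ordered pairs of distinct nodes, and $0<a<b$, let
$N_E(a,b)$ have entries $a$ on $E$ and $b$ elsewhere. For nodes $x\neq x'$ put
$m(a,b):=u_{N_E(a,b)}(x,x')$. This function is continuous, is nondecreasing in each
variable, and satisfies $a\le m(a,b)\le b$.

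We claim that $a<m(a,b)<b$ for some choice of these data. If not, then by connectedness
of its domain each function $m$ is identically its first argument or identically its
second. Given any network $N$, let $E$ consist of the pairs with entry at most $1$. There
are $0<a\le1<b\le c$ with $N_E(a,b)\le N\le N_E(1,c)$. In the first case
$u_N(x,x')\le m(1,c)=1$, and in the second $u_N(x,x')\ge m(a,b)=b>1$. So $\Pi_1(N)$
depends only on $X$ and $E$. The intervals $(0,1)$ and $(1,\infty)$ are then inert,
contrary to our assumption.

Fix $m$ as in the claim. It commutes with every change of scale preserved by $\cH$. In
logarithmic coordinates, these changes of scale form a group that contains the
translations by (P2). Lemma~\ref{lem_group} shows that $\psi$ is a power law or is
log-periodic, which proves (a)$\Rightarrow$(b).

For the last assertion, it remains to exclude $\psi(z)=cz^p$ with $p\ne1$ when $\cH$ is
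$L$-stable with $L<\infty$. Using (P2) and inverting if necessary, $\cH$ preserves
$z\mapsto z^p$ for some $p>1$. By the claim and (P2), $m(\epsilon,1)=\epsilon^\beta$ for
some $\epsilon,\beta\in(0,1)$. With $\epsilon_k=\epsilon^{p^k}$ we obtain
$m(\epsilon_k,1)=\epsilon_k^\beta$. Since
$N_E(\epsilon_k,1)\le N_E(\epsilon_j,1)+\epsilon_k$, inequality \eqref{eq_shift} gives
$\epsilon_k^\beta\le\epsilon_j^\beta+L\epsilon_k$. Letting $j\to\infty$ yields
$\epsilon_k^{\beta-1}\le L$ for all $k$, which is impossible because $\epsilon_k\to0$.
\end{pf}

Each change of scale excluded from Theorem~\ref{thm_nonlinear} has to be excluded.

\begin{proposition}\label{prop_sharp}
Every power law and every log-periodic change of scale is preserved by some admissible,
excisive, linear scale preserving method with spectrum different from $\{1\}$. In the
log-periodic case, the method can be chosen $1$-stable.
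\end{proposition}
\begin{pf}
Let $\psi(qz)=q\psi(z)$ with $q>1$. Theorems~\ref{thm_real} and~\ref{thm_main} provide a
method with spectrum $\{1,q\}$ and a normalized representation with weights in
$\{1,q\}$. It is $1$-stable by Theorem~\ref{thm_stab}. Each $\psi_\delta$ fixes $1$ and
$q$, so Proposition~\ref{prop_psi} applies.

For power laws and $0<s<1$, let $\pi_s$ be the representer on $\ZZ_3$ with forward
weights $s,1,1$ and all three backward weights equal to $1/s$. The collection
$\{\omega_\R\}\cup\{\pi_s:0<s<1\}$ is normalized and is mapped onto itself by
$w\mapsto w^p$ for every $p>0$. Its method therefore preserves all power laws. Consider
the network on $\ZZ_3$ with forward entries $1$ and backward entries $4$. For $\delta<4$,
the nonconstant $\delta$-fits are the rotations fitting some $\pi_s$ with $1\le\delta s$
and $4s\le\delta$. Hence distinct nodes are at output distance $2$. A change of scale
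that fixes $1$ and $4$ and moves $2$ is not preserved, so the spectrum is not $\{1\}$ by
Theorem~\ref{thm_nonlinear}.
\end{pf}

\section{Conclusion}

We characterized the admissible, excisive, linear scale preserving methods that have a
prescribed Lipschitz constant and can be generated with weights in a prescribed closed
set. Admissibility corresponds to normalization of the representers, stability
corresponds to their regularity, and the weights that a method needs form its spectrum.
Since every closed set containing $1$ is a spectrum, the bounds on weights used in
\cite{CMRS16,CMS21} describe proper subclasses, which Corollary~\ref{cor_scope}
identifies. The spectrum also gives the optimal Lipschitz constant when it has measure
zero. It reduces to a single point once the method preserves one change of scale outside
two explicit families. We leave open the description of the spectra of positive measure
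that are compatible with a given Lipschitz constant.

\begin{thebibliography}{99}

\bibitem{CM10} G. Carlsson and F. M\'emoli, ``Characterization, stability and convergence
of hierarchical clustering methods,'' \emph{J. Mach. Learn. Res.}, vol. 11,
pp. 1425--1470, 2010.

\bibitem{CMRS18} G. Carlsson, F. M\'emoli, A. Ribeiro, and S. Segarra, ``Hierarchical
clustering of asymmetric networks,'' \emph{Adv. Data Anal. Classif.}, vol. 12, 2018.

\bibitem{KDGT26} D. Kuroda, M. Dreveton, M. Grossglauser, and P. Thiran, ``Hierarchical
clustering can jointly satisfy richness, consistency, and scale invariance,''
arXiv:2609.11173, 2026.

\bibitem{CM13} G. Carlsson and F. M\'emoli, ``Classifying clustering schemes,''
\emph{Found. Comput. Math.}, vol. 13, 2013.

\bibitem{MP20} F. M\'emoli and G. V. F. Pinto, ``Motivic clustering schemes for directed
graphs,'' arXiv:2001.00278, 2020.

\bibitem{Agdur24} V. Agdur, ``A classification of overlapping clustering schemes for
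hypergraphs,'' arXiv:2404.03332, 2024.

\bibitem{CMRS16} G. Carlsson, F. M\'emoli, A. Ribeiro, and S. Segarra, ``Excisive
hierarchical clustering methods for network data,'' arXiv:1607.06339, 2016.

\bibitem{CMS21} G. Carlsson, F. M\'emoli, and S. Segarra, ``Robust hierarchical
clustering for directed networks: An axiomatic approach,'' \emph{SIAM J. Appl. Algebra
Geom.}, vol. 5, 2021. Numbering as in arXiv:2108.07247.

\bibitem{HN04} P. Hell and J. Ne\v{s}et\v{r}il, \emph{Graphs and Homomorphisms}. Oxford
Univ. Press, 2004.

\bibitem{Janowitz78} M. F. Janowitz, ``An order theoretic model for cluster analysis,''
\emph{SIAM J. Appl. Math.}, vol. 34, 1978.

\bibitem{MM09} J.-L. Marichal and R. Mesiar, ``Meaningful aggregation functions mapping
ordinal scales into an ordinal scale: A state of the art,'' \emph{Aequationes Math.},
vol. 77, 2009.

\bibitem{Segarra16} S. Segarra, \emph{Metric Representations of Networks}. Ph.D. thesis,
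Univ. of Pennsylvania, 2016.

\bibitem{FF03} B. Farb and J. Franks, ``Group actions on one-manifolds, II: Extensions of
H\"older's theorem,'' \emph{Trans. Amer. Math. Soc.}, vol. 355, pp. 4385--4396, 2003.

\bibitem{Narens81} L. Narens, ``On the scales of measurement,'' \emph{J. Math. Psych.},
vol. 24, 1981.

\bibitem{Alper87} T. M. Alper, ``A classification of all order-preserving homeomorphism
groups of the reals that satisfy finite uniqueness,'' \emph{J. Math. Psych.}, vol. 31,
1987.

\bibitem{McCleary72} S. H. McCleary, ``O-primitive ordered permutation groups,''
\emph{Pacific J. Math.}, vol. 40, 1972.

\bibitem{GM06} J. Giblin and V. Markovic, ``Classification of continuously transitive
circle groups,'' \emph{Geom. Topol.}, vol. 10, 2006.

\end{thebibliography}
\end{document}
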